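# When the Logarithm Is Free: Baseline-Protected Bandits and Semi-Bandits against Oblivious Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that keeps its expected loss within a constant of a randomized baseline faces two known costs. One is a factor $\sqrt{\log T}$. The other is a factor $\delta^{-1/2}$, where $\delta$ is the smallest probability with which the baseline selects an arm. We ask whether these costs multiply. They do against adaptive adversaries, but not against oblivious ones. For $K$-armed bandits with oblivious losses and baseline budget $B\le1$, the minimax regret is of order
$$\sqrt{T\,\min_{k\ge1}\big\{k\log(eT/B)+\delta^{-1}\log_{(k)}(1/\delta)\big\}},$$
where $\log_{(k)}$ is the iterated logarithm. In particular, the uniform baseline can be protected at the unconstrained rate $O(\sqrt{KT})$ for horizons nearly exponential in $K$. For combinatorial semi-bandits, the leading $\sqrt{T\log T}$ term is independent of $\delta$ when the baseline is in the relative interior of the action polytope. For general covering baselines it carries a factor $\sqrt{\log(1/\delta)}$, which is tight. The algorithm is horizon-free and also has $O(\log T)$ stochastic regret.

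## 1 Introduction

In a combinatorial semi-bandit, a learner repeatedly picks a feasible set of arms, pays their total loss, and sees the loss of each arm it picked. The $K$-armed bandit is the case of singletons, with minimax regret $\Theta(\sqrt{KT})$.

Suppose the learner replaces a randomized rule already in service, and its expected loss may exceed that of this *baseline* only slightly. Hu, Cai and Vlatakis-Gkaragkounis (2026a) showed that this is compatible with near-$\sqrt T$ adversarial regret and polylogarithmic stochastic regret. Their algorithm, Duet, needs the baseline to select every arm with probability at least $\delta$.

Two obstructions to constant baseline regret are known. Even with full information, the regret must be of order at least $\sqrt{T\log T}$ (Even-Dar et al., 2008). With bandit feedback, it must also be of order at least $\sqrt{T/\delta}$ (Müller et al., 2025).

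> *Must a loyal learner pay the product of these two prices?*

The product is the natural guess. Leaving the baseline safely takes about $\log T$ nats of evidence, and the baseline samples a rare arm only at rate $\delta$. We confirm this guess as a lower bound when the adversary sees the learner's past actions. It fails when the losses are fixed in advance, which is the model of Müller et al. (2025) and Hu et al. (2026b).

**Our contributions in the context of related work.** We propose a scheme called Vigil and prove lower bounds that match it.

**Theorem (informal version of Theorems 1 and 2).** *Against oblivious losses, Vigil has constant baseline regret and logarithmic stochastic regret. On $K$-armed bandits its adversarial regret is minimax optimal up to universal constants, for every full-support baseline. On semi-bandits with actions of size at most $m$ and large $T$, its regret is $O(m\sqrt{T\log T})$ for interior baselines and $O(m\sqrt{T\log T\log(1/\delta)})$ in general. Both rates are tight. Protection against adaptive adversaries instead forces $\Omega(\sqrt{T\log T/\delta})$.*

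| | Adversary | Baseline regret | Adversarial regret | Stochastic regret |
|---|---|---|---|---|
| Müller et al. (2025), bandits | oblivious | $O(1)$ | $\widetilde O(\sqrt T/\delta)$ | — |
| Hu et al. (2026b), bandits | oblivious | $O(1)$ | $\widetilde O(\sqrt{T\log K/\delta})$ | — |
| Duet, semi-bandits | adaptive | $O(\log T)$ | $O(\sqrt{T/\delta}\log^3T)$ | $O(\log^4T)$ |
| Vigil, bandits | oblivious | $O(1)$ | $O\big(\sqrt{T/\delta}+\sqrt{T\log T\log^*(1/\delta)}\big)$ | $O(\log T)$ |
| Vigil, semi-bandits | oblivious | $O(1)$ | $O\big(\sqrt{T/\delta}\log\frac1\delta+\sqrt{T\log T\log\frac1\delta}\big)$ | $O(\log T)$ |

*Table 1: Semi-bandit rows omit the dependence on the action set. The last column shows only the dependence on $T$.*

Under full information, constant regret to a designated strategy goes back to Even-Dar et al. (2008) and Kapralov and Panigrahy (2011). Our *ledgers* are capped versions of the betting strategies in that literature (see also Orabona and Pál, 2016). Lattimore (2015) showed that a deterministic baseline cannot be protected in this way under bandit feedback.

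From Duet we borrow the doubling of an empirical-regret budget, and the stopped empirical-regret bound for the learner of Zimmert et al. (2019). Auer and Chiang (2016) offset positive regret on some outcomes by negative regret on others. Iterated-logarithm schedules appear in multi-round best-arm identification (Agarwal et al., 2017). Oblivious and adaptive adversaries are also known to differ for switching regret (Marinov and Zimmert, 2021; Zhang, 2026).

### 1.1 Key idea and technical contributions: secret watchers

With probability about $\delta$, a run of the algorithm secretly becomes a *watcher* and samples a rare arm at a constant rate. The other runs sample that arm slightly less often, so the average play is unchanged. An oblivious adversary cannot single out the watchers.

Ordinary runs act on weak evidence and sometimes raise false alarms. A watcher uses its denser data to compute how likely such an alarm is, and takes the opposite position. False alarms then cancel *exactly* in expectation. The watcher stops cancelling only when the signal is real, and by then its own bets have earned enough to cover the others' risk.

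One such step raises the sampling rate exponentially, which explains the iterated logarithm. On the boundary of the polytope the opposite position may not exist, and we can only double the fraction of watching runs at each step. The lower bounds show that both speeds are optimal.

*Organization.* Section 2 fixes the model, Section 3 gives the scheme and the theorems, and Section 4 proves the upper bounds. Appendix A proves the lower bounds.

## 2 Setting and objectives

**Actions and protocol.** Let $\mathcal X\subseteq\{0,1\}^d$ contain at least two actions. Put $m=\max_{X\in\mathcal X}\|X\|_1$ and $\mathcal P=\operatorname{conv}\mathcal X$. On round $t$ the learner plays $X_t\in\mathcal X$ and observes the selected coordinates of $\ell_t\in[0,1]^d$. Its regret to $x\in\mathcal P$ is
$$\mathcal R_T(x)=\mathbb E\sum_{t\le T}\langle X_t-x,\ell_t\rangle .$$

**Assumption 1 (Oblivious losses).** *The loss sequence is independent of the learner's randomness.*

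**Baseline.** A known distribution $q^c$ on $\mathcal X$ has marginal $x^c$.

**Assumption 2 (Coverage).** *For a known $\delta\in(0,1/2]$, every arm has $x^c_i\ge\delta$.*

Coverage gives $d\le m/\delta$. We call the baseline *central* if also $x^c-\delta(X-x^c)\in\mathcal P$ for every $X\in\mathcal X$. Every covering baseline in the relative interior is central for small enough $\delta$. Centrality follows from coverage whenever $\mathcal P$ is the nonnegative part of an affine space. This includes $K$-armed bandits, source–sink paths in an acyclic network, and perfect bipartite matchings.

**Stochastic regime.** Only the fast rate uses the next assumption.

**Assumption 3 (Gap).** *The losses are i.i.d. with mean $\bar\ell$. The optimal action $X^\star$ is unique, with minimum gap $\Delta$.*

Put $\Delta_c=\langle x^c-X^\star,\bar\ell\rangle$. A unique optimum omits some arm, so $\Delta_c\ge\delta\Delta$.

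**Rates.** Fix a budget $B\in(0,1]$. Let $\lambda=\log(eT/B)$ and $J=\lceil\log(e/\delta)\rceil$. Let $\log_{(k)}$ be the $k$-fold iterate of $x\mapsto\max\{1,\log x\}$, and $\log^*x$ the least $k\ge1$ with $\log_{(k)}x=1$. Define
$$\mathcal C=\mathcal C(\lambda)=\begin{cases}\min_{k\ge1}\{k\lambda+\log_{(k)}(1/\delta)/\delta\}&\text{(a) $K$-armed bandits},\\ \lambda+J/\delta&\text{(b) central baselines},\\ J(\lambda+J/\delta)&\text{(c) all covering baselines}.\end{cases}$$
In each case $\mathcal C$ is nondecreasing, $\mathcal C(2\lambda)\le2\mathcal C(\lambda)$, and $\mathcal C\ge\lambda+1/\delta$. The letters $C,c$ denote positive universal constants that may change between uses.

## 3 Our results

### 3.1 The Vigil scheme

Write $g_t(x)=\langle x^c-x,\ell_t\rangle/m$ for the *gain* of $x$ over the baseline.

**Guards and stages.** A *guard* receives $T$ and $B$ with $T\ge120^2\,\mathcal C$. It plays until round $T$ or until a *release time* $\tau\in\{1,\dots,T,\infty\}$. Let $R=\sqrt{T\mathcal C}$, and let $A\ge1$ be the universal constant fixed in Section 4.4. For every fixed loss sequence, every $n\le T$ and $\theta=\tau\wedge n$, we require
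$$\mathbb E\sum_{t\le\theta}g_t(X_t)\ge AR\,\Pr(\tau\le n)-B,\tag{G1}$$
$$\mathbb E\sum_{t\le\theta}g_t(X)\le CR\quad\text{for all }X\in\mathcal X.\tag{G2}$$
Thus a release is paid for, and it comes before the baseline has fallen far behind.

After a release we run the pure-phase learner of Duet, which is the hybrid-FTRL method of Zimmert et al. (2019). Let $U_n$ be the positive part of its importance-weighted regret to the empirically best action after $n$ rounds.

> **Algorithm 1: Vigil.** For stages $s=1,2,\dots$, set $T_s=4^s$, $B_s=2^{-s}B$, $\mathcal C_s=\mathcal C(\log(eT_s/B_s))$ and $R_s=\sqrt{T_s\mathcal C_s}$.
> 1. If $T_s<120^2\,\mathcal C_s$, play the baseline for $T_s$ rounds and end the stage.
> 2. Otherwise run a fresh guard with parameters $(T_s,B_s)$. Use the tree guard in cases (a) and (b), and the relay guard in case (c).
> 3. If it releases, run a fresh hybrid-FTRL learner until the first $n\ge T_s$ with $U_n>mR_s$.

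The two guards share the following parts. Set $\kappa=1/50$.

**Ledgers.** A ledger has a rate $\eta$, an initial wealth $0<W_0\le1/\eta$, and inputs $z_t$ with $\eta|z_t|\le1/2$. Its *stake* is $s_t=\min\{1,\eta W_{t-1}\}$, and $W_t=W_{t-1}+s_tz_t$.

**Portfolios.** A portfolio $\pi$ is a measure on $\mathcal X$ of mass $|\pi|\le1$. Its displacement is $D(\pi)=\sum_X\pi(X)(X-x^c)$, and its gain is $g_t(\pi)=\sum_X\pi(X)g_t(X)$. We view points of $\mathcal P$ as portfolios of mass one.

**Slots.** A guard draws its *secrets* once, at the start. On each round it independently draws a *slot* from a fixed distribution, and a seed that drives the sampling within the slot. Let $\mathcal F_t$ be generated by the slots and seeds through round $t$, without the secrets. The statistics below are defined from slots and seeds for all $t\le T$, even after release and whether or not the run observes them.

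The special slots of each guard have total probability at most $1/4$. The *balancing slot* has probability $1/2$. It plays so that the overall marginal equals a prescribed target $x_t$, and its feedback is discarded. The remaining *baseline slot* plays $q^c$.

To check that a target is playable, subtract from $x_t-x^c$ the displacement caused by the special slots. Write the remainder as $D^+-D^-$, where both are nonnegative combinations of displacements. The balancing slot must play $x^c+2(D^+-D^-)$, the midpoint of $x^c+4D^+$ and $x^c-4D^-$. It therefore suffices that
$$\text{the coefficients of $D^+$ sum to at most $1/4$, and } x^c-4D^-\in\mathcal P.\tag{3.1}$$

**The passive learner.** In cases (b) and (c), let $b_t\in\mathcal P$ follow entropic mirror descent started at $x^c$. It uses importance-weighted estimates $\widehat\ell_t$ from the baseline slot only. Its initial divergence to any action is at most $mJ$, and $\mathbb E\sum_ib_{t,i}\widehat\ell_{t,i}^{\,2}\le4m/\delta$. At step size $\gamma$, its estimated regret is pathwise at most $mJ/\gamma+\frac\gamma2\sum_{t,i}b_{t,i}\widehat\ell_{t,i}^{\,2}$ (Audibert et al., 2014). Tuning $\gamma$ gives, for every stopping time $\theta\le T$,
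$$\mathbb E\sum_{t\le\theta}\big(g_t(X)-g_t(b_t)\big)\le3\sqrt{TJ/\delta}\le3R.\tag{3.2}$$

**Full and thin streams.** Reports on a portfolio arrive in a *gate slot* of small probability $r$ and in the *watch slot*, of probability $\kappa$. Put $\rho=r+\kappa$. The *full stream* $\zeta_t$ equals the report in either slot and is zero otherwise. The *thin stream* $z_t$ keeps only the gate slot. All runs see the thin stream, but only watching runs see the full one.

Let $\mathcal H$ be generated by all seeds and slots, with these two slots merged. The portfolio will not depend on which of the two was drawn. Hence the portfolio and the full stream are $\mathcal H$-measurable. Given $\mathcal H$, we have $z_t=\chi_t\zeta_t$ with independent $\chi_t\sim\mathrm{Bernoulli}(r/\rho)$. If $p_t$ is a function of the past streams, a watcher can compute $\widehat p_t=\mathbb E[p_t\mid\mathcal H]$ by averaging over these coins.

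#### The tree guard: cases (a) and (b)

Let $\epsilon=R/T$, and call $f_t(\pi)=g_t(\pi)-\epsilon|\pi|$ the *net gain*.

A *test* of $\pi$ draws $\iota\sim\mathrm{Bernoulli}(|\pi|)$. If $\iota=0$, it plays $q^c$ and reports $\xi=0$. Otherwise it tosses a fair coin. On heads it plays $Y\sim q^c$ and reports $\xi=2\langle Y,\ell_t\rangle/m-1$. On tails it plays $Y\sim\pi/|\pi|$ and reports $\xi=1-2\langle Y,\ell_t\rangle/m$.

A test has displacement $D(\pi)/2$. Its report has mean $g_t(\pi)$ and satisfies $|\xi|\le\iota$. Its *net report* $\xi-\epsilon\iota\in[-2,2]$ has mean $f_t(\pi)$.

In case (a), the leaves of the tree are the $K$ arms, and $M$ is the smallest minimizer defining $\mathcal C$. In case (b), the only leaf is $b_t$, and $M=1$. Put $\beta_k=\log_{(M-k)}(1/\delta)$, so that $\beta_M=1/\delta$. Level $k\ge1$ splits the nodes of level $k-1$ into as few groups of size at most $\lceil\beta_k^4\rceil$ as possible. Level $M$ is a single root. The levels have weights
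$$w_0=\kappa\delta,\qquad w_k=\kappa\delta\beta_k^3\quad(0<k<M),\qquad w_M=\kappa .$$
A node $v$ at level $k\ge1$ uses
$$w=w_k,\quad r=\frac{w_{k-1}}2,\quad\beta=\beta_{k-1},\quad\Gamma=\Gamma_k=\sqrt{\frac{T\beta}r},\quad\eta=\frac\Gamma T,\quad h=2\Gamma+\frac{6\lambda}\epsilon .$$
It turns its children's portfolios into its own portfolio $\pi_t$ as follows.

- **Compare.** Each child is tested in its own slot of probability $r$. Exponential weights with rate $\eta$ on these net reports give a mixture $\mu_t$ of the children.
- **Gate.** The node's gate slot tests $\mu_t$, and its streams $\zeta_t,z_t$ consist of net reports. A ledger with inputs $z_t$, rate $\eta$ and $W_0=\eta^{-1}\exp(-\eta rh/\rho-210\beta)$ has stake $p_t$. The node outputs $\pi_t=p_t\mu_t$.
- **Watch.** Two ledgers with rate $\epsilon/2$ and initial wealth $B/4$ receive the raw reports $\pm\xi_t$ of the full stream. Let $s_t^\pm$ be their stakes, and $\sigma$ the first time their total wealth reaches $\Gamma$. Put
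$$a_t=\mathbf 1\{t\le\sigma\}\Big(s_t^+-s_t^--\frac w{\kappa r}\widehat p_t\Big).$$

The secret $V$ equals the internal node $v$ with probability $r_v$, and is empty otherwise. The watch slot tests $\mu_t^V$, or plays $q^c$ if $V$ is empty.

A last slot of probability $\kappa$ tests the root portfolio $\pi_t^\circ$. Its raw reports feed a ledger with rate $\epsilon/2$, initial wealth $B/4$ and stake $\alpha_t$. The guard releases when this wealth reaches $(A+C_1)R$, with $C_1$ from (4.4). The target is
$$x_t=x^c+\kappa\alpha_tD(\pi^\circ_t)+\sum_v\Big[w_vp^v_t+\kappa\mathbf 1\{V=v\}(3+a^v_t)-3\kappa r_v\Big]D(\mu^v_t).\tag{3.3}$$

#### The relay guard: case (c)

A position in $b_t$ can no longer be offset, so we evaluate $b_t$ using baseline actions only. Choose arm $i$ with probability $b_{t,i}/m$, and draw $Y$ from $q^c$ conditioned on $Y_i=1$. With the remaining probability, draw $Y\sim q^c$ and read $\ell_{t,i}$ as zero below. The law $\varrho_t$ of $Y$ satisfies $\varrho_t\le q^c/\delta$.

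A *probe* tosses a fair coin. On heads it plays $Y\sim q^c$ and reports $\xi=\xi'=2\langle Y,\ell_t\rangle/m-1$. On tails it plays $Y\sim\varrho_t$ and reports $\xi=1-2\ell_{t,i}$ and $\xi'=1-2\langle Y,\ell_t\rangle/m$. The reports have means $g_t(b_t)$ and $g_t(\varrho_t)$, and the displacement is $D(\varrho_t)/2$.

There is one gate slot, of probability $r=\kappa\delta$, and it probes. Write $\xi_t,\xi'_t$ for the full streams and $z_t$ for the thin stream of $\xi$. Split the horizon into at most $J$ windows of length at most $H=\lceil T/J\rceil$. Set
$$\Lambda=\lambda+J/\delta,\qquad h=\sqrt{H\Lambda},\qquad\eta=\frac J{rh},\qquad\nu_0=e^{-C_2J},$$
with $C_2$ from (4.5). Then $R\le Jh\le2R$ and $\eta\le1/2$. A *breach* is an interval inside one window on which $\sum\xi_t>5h$ or $\sum\xi'_t<-5h$. Let $\sigma$ be the first time a breach is completed.

- **Alarms.** A *segment* starts with each window and after each alarm. It runs a fresh ledger with inputs $z_t$, rate $\eta$, initial wealth $\nu_0rh$ and stake $s_t$. An *alarm* sounds when this wealth reaches $1400rh$.
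- **Trials.** A segment that follows an alarm is a *trial*. Its *index* $N$ counts the earlier trials that ended in alarms, and its *quota* is $\min\{1,2^N\nu_0\}$. It is *confirmed* when a breach inside it is completed. Let $p_t$ equal the quota during a trial, through the round of confirmation, and zero otherwise. Let $y_t$ be the largest quota confirmed in an earlier segment, or zero.
- **Watch.** Two ledgers with rate $\sqrt{\Lambda/H}$ receive $\xi_t$ and $-\xi'_t$. They start at $B/(2T)$ and are topped up to this value whenever they fall below it. Call their stakes $s_t^+,s_t^-$, and put $a_t=\mathbf 1\{t\le\sigma\}s_t^+$ and $a'_t=\mathbf 1\{t\le\sigma\}(s_t^-+\widehat p_t/r)$.
- **Release** at the first confirmation with index at least $N^*=\lceil\log_2(1/\nu_0)\rceil+\lceil AJ\rceil$.

The secrets are independent variables $V\sim\mathrm{Bernoulli}(r)$ and $u\sim\mathrm{Unif}(0,1]$. The watch slot probes if $V=1$ or $u\le p_t$, and plays $q^c$ otherwise. The target is
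$$x_t=x^c+\kappa\big[V(3-a'_t)-3r+\mathbf 1\{u\le p_t\}\big]D(\varrho_t)+\kappa\big[Va_t+\mathbf 1\{u\le y_t\}s_t\big]D(b_t).\tag{3.4}$$
A run takes part in every trial whose quota is at least $u$. It therefore knows both indicators in (3.4). It also knows when to release, since the quota is then one.

### 3.2 Main guarantees

**Theorem 1 (Upper bounds).** *Under Assumptions 1 and 2, Vigil satisfies the following at every $T\ge1$.*

1. ***Baseline protection.*** $\mathcal R_T(x^c)\le mB$.
2. ***Adversarial learning.*** $\max_X\mathcal R_T(X)\le Cm\sqrt{T\mathcal C}$.
3. ***Stochastic learning.*** *Under Assumption 3,* $\mathcal R_T(X^\star)\le C\big(m^2\mathcal C/\Delta_c+md\log(eT)/\Delta\big)$.

**Theorem 2 (Lower bounds).** *Suppose a learner, which may know $T$, has $\mathcal R_T(x^c)\le mB$ on every fixed loss sequence. Let $\delta=\min_ix_i^c>0$, and let $\mathcal R^*$ be its worst regret over actions and fixed loss sequences.*

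1. *For every $K$-armed bandit and every baseline, $T\ge C\mathcal C$ implies $\mathcal R^*\ge c\sqrt{T\mathcal C}$, with $\mathcal C$ as in case (a).*
2. *For every $\delta\le1/64$, there is an instance with $d=4$ and $m=2$ on which $T\ge\lambda\delta^{-C}$ implies $\mathcal R^*\ge c\sqrt{T\lambda\log(1/\delta)}$.*
3. *For every $K$-armed bandit and every baseline, suppose protection also holds against adversaries that see past actions. Then $T\ge\lambda\delta^{-C}$ implies $\mathcal R^*\ge c\sqrt{T\lambda/\delta}$.*

**Remark 1 (What the rates say).** Take the uniform baseline on $K$ arms.

- If $\lambda\le K/\log^*K$, the minimax regret is $\Theta(\sqrt{KT})$, so protection costs only a constant factor.
- If $\lambda=K$, it is $\Theta(\sqrt{KT\log^*K})$, so the two prices do not simply add.
- If $\lambda\ge K\log K$, it is $\Theta(\sqrt{T\lambda})$, with no dependence on $K$.

Replacing each arm by identical copies scales the lower bounds with $m$. The leading terms in cases (b) and (c) are therefore also tight in $m$.

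## 4 Why Vigil works

We first record two tools, then verify the guards, and finally sum over stages. The loss sequence is fixed until Section 4.4.

### 4.1 Ledgers track their inputs, and watchers cancel false alarms

**Lemma 1 (Ledgers).** *A ledger stays positive. For $j\le t$ it satisfies*
$$\sum_{i\le t}(z_i-2\eta z_i^2)\le W_t-W_0+\frac1\eta\log\frac1{\eta W_0},\tag{L1}$$
$$W_t\le W_0\exp\Big(\eta\sum_{i\le t}z_i\Big),\qquad W_t-W_j\le\Big[\sum_{j<i\le t}z_i\Big]_+.\tag{L2}$$
*With top-ups to $W_0$, (L1) holds for the sum over any interval ending at $t$.*

*Proof.* Wealth at most halves in a round. Let $\psi(W)=\eta^{-1}\log(\eta W)$ for $W\le1/\eta$, and $\psi(W)=W-1/\eta$ otherwise. This function is concave, with $\psi'(W_{t-1})=1/s_t$ and $|\psi''(W)|\le1/(\eta W^2)$. Taylor's formula gives
$$z_t-2\eta z_t^2\le\psi(W_t)-\psi(W_{t-1})\le z_t .$$
Sum over rounds. Then (L1) follows from $\psi(W)\le W-W_0$, and (L2) from $\psi(W)\ge\eta^{-1}\log(\eta W)$ and $\psi'\ge1$. Top-ups only increase $\psi$, and keep it at least $\psi(W_0)$. ∎

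**Lemma 2 (Cancellation).** *Let the portfolios $\mu_t$ and the time $\sigma$ be $\mathcal H$-measurable. Then*
$$\mathbb E\sum_{t\le n\wedge\sigma}(p_t-\widehat p_t)\,g_t(\mu_t)=0 .$$
*If $\eta|\zeta_t|\le1$, then $\exp\big(\eta\sum_{i\le t}z_i-\frac r\rho\sum_{i\le t}(\eta\zeta_i+\eta^2\zeta_i^2)\big)$ is a supermartingale given $\mathcal H$.*

*Proof.* Since the losses are fixed, $\mathbf 1\{t\le\sigma\}g_t(\mu_t)$ is $\mathcal H$-measurable. This gives the identity. For $|y|\le1$, we have $\mathbb Ee^{y\chi_t}=1+\frac r\rho(e^y-1)\le\exp\big(\frac r\rho(y+y^2)\big)$. ∎

### 4.2 Watchers pay for the gates

**Lemma 3.** *The tree guard is playable and satisfies (G1) and (G2).*

*Proof.* **Step 1: parameters.** Minimality of $M$ gives $\beta_1>1$ and $\beta_{k+1}=e^{\beta_k}\ge2\beta_k$ for $1\le k<M$. A level $0<k<M$ has at most $1/(\delta\beta_k^4)+1$ nodes, so its total weight is at most $\kappa(1/\beta_k+\delta\beta_k^3)$. Over these levels, $\sum1/\beta_k\le2$ and $\sum\delta\beta_k^3\le\frac87\delta\log^3(1/\delta)\le2$.

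All node weights therefore sum to at most $6\kappa$. Hence $\sum_vr_v\le3\kappa$, and the special slots have probability at most $8\kappa$.

We have $\Gamma_1=10\sqrt{T\beta_0/\delta}$, and $\Gamma_k=10\sqrt{T/\delta}/\beta_{k-1}$ for $k\ge2$. Since $M\lambda+\beta_0/\delta\le\mathcal C$,
$$\sum_k\Gamma_k\le30R,\qquad M\lambda/\epsilon\le R.\tag{4.1}$$
At each node, $\eta\le1/4$, $\eta^2rT=\eta r\Gamma=\beta\ge1$ and $w/r\le2e^{3\beta}$. The node has at most $e^{5\beta}$ children.

**Step 2: before $\sigma$, the gate is rarely open.** Fix a node and put $Z_t=\sum_{i\le t}\zeta_i$. For $t\le\sigma$, each watching ledger holds at most $\Gamma+1$. Apply (L1) to both, using $\xi^2\le\iota$ and $\log(8/(\epsilon B))\le3\lambda$. This gives
$$-h-2R\le Z_t\le h\qquad(t\le\sigma).\tag{4.2}$$
Let $\widehat W_t=\mathbb E[W_t\mid\mathcal H]$, where $W_t$ is the gate's wealth. By (L2) and Lemma 2,
$$\eta\widehat W_t\le\exp(-210\beta+4\beta/\rho)\le e^{-10\beta}\le\kappa r/w\qquad(t\le\sigma).\tag{4.3}$$
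In particular, $(w/r)\widehat W_t\le\kappa r\Gamma$. Also $\widehat p_t\le\eta\widehat W_{t-1}$, so $a_t\in[-2,1]$.

**Step 3: playability.** A node's comparison slots, its gate slot and the term $-3\kappa r$ in (3.3) subtract at most $2r=w_{k-1}$ from the coefficient of each child's displacement. For an internal child, this is covered by its own term $w_{k-1}D(\pi_t)$ in (3.3). The root test is covered by $w_M$, and the watch slot by $\kappa(3+a_t)$.

Thus $D^+$ has total coefficient at most $10\kappa$, and $D^-$ puts at most $\kappa\delta$ on each leaf. Condition (3.1) follows from coverage in case (a) and from centrality in case (b).

**Step 4: protection.** The secret is independent of $\mathcal F_T$. Averaging (3.3) over it gives
$$\mathbb E\sum_{t\le\theta}g_t(X_t)=\kappa\,\mathbb E\sum_{t\le\theta}\alpha_tg_t(\pi_t^\circ)+\sum_v\mathcal N_v,\qquad\mathcal N_v=\mathbb E\sum_{t\le\theta}(wp_t+\kappa ra_t)\,g_t(\mu_t).$$
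Fix $v$, and abbreviate $g_t=g_t(\mu_t)$ and $f_t=f_t(\mu_t)$. Let $I=(\tau,n\wedge\sigma]$ be the rounds that a release removes from the identity in Lemma 2. That identity yields
$$\mathcal N_v=\kappa r\,\mathbb E\!\sum_{t\le\theta\wedge\sigma}\!(s_t^+-s_t^-)g_t+w\,\mathbb E\!\sum_{\sigma<t\le\theta}\!p_tg_t+w\,\mathbb E\sum_{t\in I}\widehat p_tg_t-w\,\mathbb E\sum_{t\in I}p_tg_t .$$
All four ranges are predictable. Given $\mathcal F_{t-1}$, the variables $\xi_t,\zeta_t,z_t$ have means $\rho g_t,\rho f_t,rf_t$. Also $f_t\le g_t\le f_t+\epsilon$. We bound the four terms in order.

- The first is $\kappa r/\rho$ times the expected profit of the watching ledgers. It is at least $\kappa r\Gamma\Pr(\sigma\le\theta)-rB/2$.
- After $\sigma$, the gate can lose only its wealth $W_\sigma$. Since $\sigma$ is $\mathcal H$-measurable, the second is at least $-(w/r)\mathbb E[\widehat W_\sigma\mathbf 1\{\sigma\le n\}]\ge-\kappa r\Gamma\Pr(\sigma\le n)$.
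- We have $\widehat W_t-\widehat W_{t-1}=(r/\rho)\widehat p_t\zeta_t$. So the third is at least $-(w/r)\mathbb E[\widehat W_\tau\mathbf 1\{I\ne\emptyset\}]\ge-\kappa r\Gamma\Pr(\tau<n)$.
- By (L2), $\sum_Ip_tz_t\le[\sum_Iz_t]_+$. By (4.2), $\sum_I\zeta_t\le2h+2R$. The variables $z_t-(r/\rho)\zeta_t$ are martingale differences with conditional variance at most $4r$. Conditioning at $\tau$ gives
$$\mathbb E\sum_Ip_tg_t\le\Big(\frac{2h+2R}\rho+2\sqrt{T/r}+R\Big)\Pr(\tau<n)\le CR\Pr(\tau<n).$$

Now $\Pr(\sigma\le n)\le\Pr(\sigma\le\theta)+\Pr(\tau<n)$. Summing over nodes, we get
$$\sum_v\mathcal N_v\ge-B/2-C_1R\Pr(\tau\le n),\tag{4.4}$$
where $C_1$ does not depend on the release threshold. The root term is the expected profit of the root ledger, which is at least $(A+C_1)R\Pr(\tau\le n)-B/4$. This proves (G1).

**Step 5: timely release.** Write $F(\pi)=\mathbb E\sum_{t\le\theta}f_t(\pi_t)$. Each child's comparison stream has conditional second moment at most $4r$. The second-order bound for exponential weights gives, for each child $\pi^j$,
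$$r\big(F(\pi^j)-F(\mu)\big)\le5\beta/\eta+4\eta rT=9r\Gamma .$$
Applying (L1) to the gate gives $F(\mu)\le F(\pi)+218\Gamma+h/\kappa$. Applying it to the root ledger gives $F(\pi^\circ)\le CR$.

Chain these bounds from a leaf to the root, and use (4.1). Every leaf has expected net gain at most $CR$, and its gain is larger by at most $\epsilon T=R$. This is (G2) in case (a). In case (b), add (3.2). ∎

### 4.3 Each trial is paid for by the preceding alarm

**Lemma 4.** *The relay guard is playable and satisfies (G1) and (G2).*

*Proof.* **Step 1: false alarms.** Call an alarm *false* if its segment contains no breach. We have $r\eta h=J$ and $r\eta^2H\le J/\kappa$, so $\frac r\rho(5\eta h+\eta^2H)\le2750J$. Apply (L2), Lemma 2 and Ville's inequality. Given $\mathcal H$ and the past, each segment ends in a false alarm with probability at most $q=\nu_0e^{2750J}$.

Put $S=2J+N^*+1\le(2C_2+A+5)J$. Since $r\ge\kappa e^{-J}$, we can fix $C_2$ so large that
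$$43S^2q\le r/2.\tag{4.5}$$

Let $\Phi$ count the false alarms through $\theta$. At most $J$ segments are not trials, and at most $J$ trials end without an alarm. A trial of index at least $N^*$ that contains a breach causes release. Hence there are at most $S+\Phi$ segments. It follows that $\mathbb E[\Phi\mid\mathcal H]\le q(S+\mathbb E[\Phi\mid\mathcal H])$, and so
$$\mathbb E[\Phi\mid\mathcal H]\le2qS.\tag{4.6}$$

**Step 2: playability.** For $t\le\sigma$, a positive $p_t$ requires an earlier false alarm. Thus $\widehat p_t\le2qS\le r$ and $a'_t\in[0,2]$. After subtracting the probes from (3.4), we can take $D^-=rD(\varrho_t)$, with total positive coefficient at most $7\kappa$. Since $\varrho_t\le q^c/\delta$, condition (3.1) holds.

**Step 3: protection.** By (L1) with top-ups, the inputs of a watching ledger over an interval inside a window sum to at most its final wealth plus $4h$. So one of these ledgers holds at least $h$ at time $\sigma$. Their deposits total at most $B$, and $\kappa/\rho\in[1/2,1]$.

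A release requires a breach, so $\tau\ge\sigma$. Average (3.4) over the secrets, and cancel the trials through $\sigma$ by Lemma 2:
$$\mathbb E\sum_{t\le\theta}g_t(X_t)\ge\frac{rh}2\Pr(\sigma\le n)-B+\mathbb E\,\Pi,\qquad\Pi=\frac\kappa\rho\sum_{\sigma<t\le\theta}p_t\xi'_t+\frac\kappa r\sum_{t\le\theta}y_ts_tz_t .$$

We bound $\Pi$ pathwise. It vanishes if $\sigma>n$. A trial with quota $\nu$ costs at most $6h\nu$ in the first sum, because probing stops at the first breach. A segment with $y_t=y$ contributes at least $28hy\,\mathbf 1\{\text{alarm}\}-\nu_0h$ to the second sum.

Suppose $\Phi=0$, and take a trial with index $N\ge2$ and quota $\nu$. The trial of index $N-2$ that ended in an alarm was confirmed. So $y\ge\nu/4$ in the segment just before our trial. That segment's alarm earns at least $7h\nu$, leaving a surplus of $h\nu$.

At most $J+2$ trials have index at most one, and each costs at most $12h\nu_0$. At a release, at least $AJ$ trials have had quota one, so the surplus is at least $AJh\ge AR$. Hence $\Pi\ge AR\,\mathbf 1\{\tau\le n\}-13S\nu_0h$.

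If $\Phi\ge1$, use $\Pi\ge-7h(S+\Phi)$ and $AR\le Sh$. In every case,
$$\Pi\ge AR\,\mathbf 1\{\tau\le n\}-\mathbf 1\{\sigma\le n\}\,h\,(13S\nu_0+15S\Phi).$$
The event $\{\sigma\le n\}$ belongs to $\mathcal H$. By (4.5) and (4.6), the subtracted term has mean at most $\frac{rh}2\Pr(\sigma\le n)$. This proves (G1).

**Step 4: timely release.** The expected number of segments is at most $2S$. Apply (L1) in each, take expectations, and divide by $r$:
$$\mathbb E\sum_{t\le\theta}g_t(b_t)\le2S(1401+C_2)h+2\eta T\le CR .$$
Here we used $rh\ge1$ and $\eta T\le Jh/\kappa$. Adding (3.2) proves (G2). ∎

### 4.4 Stages turn guards into three guarantees

We use the pure-phase cases of Lemma 2 of Hu et al. (2026a). For a fresh hybrid-FTRL learner and a stopping time $n\le n_0$, conditionally on the history at its start,
$$\mathbb EU_n\le C\sqrt{mdn_0},\qquad\text{and under Assumption 3,}\qquad\mathbb EU_n\le Cmd\log(en_0)/\Delta.\tag{4.7}$$
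One round raises $U$ by at most $m$. By unbiasedness, $\mathbb EU_n$ bounds the regret to each $x\in\mathcal P$ through time $n$.

*Proof of Theorem 1.* Step 3 of stage $s$ stops at some local time $n$, possibly because of the horizon. Then $U_n\le U_{n\wedge T_s}+m(R_s+1)$. Since $d/m\le1/\delta\le\mathcal C_s$, (4.7) bounds the regret of this step to any $x\in\mathcal P$ by $AmR_s$ for a universal constant. This fixes $A$.

Condition on the start of stage $s$. By (G1), the stage has baseline regret at most $mB_s$. Summing over stages proves part 1.

By (G1) and (G2), the stage has regret at most $CmR_s$ to any action. This also holds in Step 1 of the algorithm, where $T_s\le120R_s$. A completed stage lasts at least $T_s$ rounds. So every stage begun by round $T$ has $T_s\le4T$ and $\mathcal C_s\le\mathcal C(4\lambda)\le4\mathcal C$. Since $2\le R_{s+1}/R_s\le3$, summing proves part 2.

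For part 3, the losses after the start of a stage are independent of its history. Average (G2) over them with $X=X^\star$ and $n=T_s$. Wald's identity gives $(\Delta_c/m)\,T_s\Pr(\tau=\infty)\le CR_s$. By (4.7) and Markov's inequality, Step 3 ends by round $T$ with probability at most $Cd\log(eT)/(\Delta R_s)$.

A stage that has begun is therefore completed by round $T$ with probability at most $Q/R_s$, where
$$Q=C\big(m\mathcal C/\Delta_c+d\log(eT)/\Delta\big).$$
For $C$ large, $R_1\le Q$, and $R_s\le Q$ in Step 1, so the bound covers those stages too. The first stage $s_0$ with $R_{s_0}\ge6Q$ has $R_{s_0}\le18Q$. Stage $s_0+j$ is reached with probability at most $6^{-j}$, and $R_{s_0+j}\le3^jR_{s_0}$. The total regret is at most $CmQ$. ∎

## 5 Discussion

For large $T$, the worst-case factor multiplying $T\log T$ in the squared regret takes three forms. Against oblivious losses it is constant for central baselines and $\log(1/\delta)$ for general covering baselines. Against adaptive losses it is at least $1/\delta$. The last bound shows that Theorem 1 cannot extend to the adaptive adversaries that Duet handles.

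The protection is an expectation over the learner's secrets, and an individual run can fall well behind the baseline. The constants are large, and we do not claim that $\widehat p_t$ can be computed efficiently. The stochastic bound is logarithmic in $T$, but its dependence on $\delta$ and $\Delta_c$ is not optimized.

**Future work.** In cases (b) and (c), the bounds match for large $T$, and the exact rate at shorter horizons remains open. It would also be useful to locate each individual boundary baseline between the factors $1$ and $\log(1/\delta)$.

## Appendix A. Proof of the lower bounds

Notation in this appendix is local. Each arm has loss $1/2$ or $(1-g_t)/2$ for a sign $g_t$. Padding with losses $1/2$ extends protection to every $t\le T$, and averaging extends it to random oblivious sequences. We often use $B/\sqrt T\le2e^{-\lambda/2}$.

Suppose an event $E$ is determined at a stopping time by which, on $E$, at most $k$ informative observations have occurred. Suppose each observation's likelihood ratio $dP/dQ$ has conditional second moment at most $e^v$ under $Q$. Then
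$$P(E)^2\le e^{kv}\,Q(E).\tag{A.1}$$
Indeed, the squared likelihood ratio, divided by $e^v$ per observation, is a $Q$-supermartingale, and Cauchy–Schwarz applies. For a sign with mean $a$ under $P$ and $b$ under $Q$, the second moment is $1+(a-b)^2/(1-b^2)$.

In parts 1 and 3, arm 1 has $x_1^c=\delta$ and is the only arm whose loss varies.

### A.1 Part 1: the iterated logarithm

> **Role.** This matches the tree guard. **Proof idea.** A bias confined to one window cannot noticeably raise the expected sampling rate. A learner with few samples from the earlier windows cannot rule out that they were unbiased. Its sampling rate therefore grows by at most one exponential per window.

**Small $\mathcal C$.** Suppose $\mathcal C\le201/\delta$. Here a two-point argument suffices, as in Müller et al. (2025). Let the signs be i.i.d. with mean $\epsilon=1/(20\sqrt{\delta T})$ under $P$ and $-\epsilon$ under $Q$. Let $N$ count the pulls of arm 1.

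Protection gives $\mathbb E_QN\le\delta T+2B/\epsilon\le1.1\,\delta T$. The divergence between the transcripts is thus at most $4\epsilon^2\mathbb E_QN\le0.011$. Pinsker's inequality gives $\mathbb E_PN\le0.65\,T$. The regret under $P$ is at least $\epsilon T/6\ge c\sqrt{T\mathcal C}$.

**Windows.** Now suppose $\mathcal C>201/\delta$. Since $\mathcal C\le\lambda\log(e/\delta)+1/\delta$ and $\delta\log^2(e/\delta)\le2$, we have $\lambda\ge100\log(e/\delta)$.

Put $k=\max\{1,\lfloor\mathcal C/(4\lambda)\rfloor\}$ and $v=\delta\mathcal C/2$. If $k\ge2$, evaluating the minimum that defines $\mathcal C$ at $2k$ gives
$$\log_{(2k)}(1/\delta)\ge v\ge\max\{100,\delta\lambda\}.\tag{A.2}$$
In all cases $k\le1/\delta$. Use $k$ windows of length $n=\lfloor T/k\rfloor$, and set $\epsilon^2=\lambda/(8n)\le1/4$. The signs are independent. They are fair under $P_0$, have mean $\epsilon$ under $P$, and have mean $\epsilon$ only in window $j$ under $Q_j$. Let $N_j$ count the pulls of arm 1 in window $j$.

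**One biased window.** Let $\bar p_t$ be the probability of pulling arm 1 given the earlier signs. By protection,
$$W_t=2B+\sum_{i\le t}(\bar p_i-\delta)g_i$$
is nonnegative on every sign sequence. So it at most doubles in a round, and it is a $P_0$-martingale.

We use the stopping argument behind Burkholder's (1966) weak-type inequality. For $a>2B$, the martingale reaches $a$ with probability at most $2B/a$. Stopped there, it is at most $2a$, so its second moment is at most $4aB$. Hence
$$P_0\Big(\sum_t(\bar p_t-\delta)^2\ge a^2\Big)\le6B/a,$$
and this is trivial for $a\le2B$.

Take $a=\delta\sqrt n/4$. Since $n\ge\delta T/2$, applying (A.1) to the whole sign sequence shows that this event has $Q_j$-probability at most $(72\delta^{-3/2}e^{-3\lambda/8})^{1/2}\le\delta/4$. Outside it, $\bar p_t$ sums to at most $\delta n+a\sqrt n$ over a window. Therefore
$$\mathbb E_{Q_j}N_j\le\tfrac32\delta n.\tag{A.3}$$
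If $k=1$, then $P=Q_1$, and the regret under $P$ is at least $\epsilon n/8$.

**All windows biased.** For $k\ge2$, define
$$r_j=6\cdot4^j\exp\Big(\frac{\delta\lambda}8\sum_{i<j}r_i\Big).$$
Let $E_j$ be the event that $j$ is the first window with $N_j>\delta nr_j$. Through the end of window $j$, the laws $P$ and $Q_j$ differ only on pulls in earlier windows. By (A.1), (A.3) and Markov's inequality,
$$P(E_j)^2\le\exp\Big(\epsilon^2\delta n\sum_{i<j}r_i\Big)\frac3{2r_j}=4^{-j-1}.$$
With probability at least $1/2$, no $E_j$ occurs.

We have $r_1=24\le v$. If $r_j\le y$ and $y\ge v$, then $r_{j+1}\le4ye^{y^2/8}\le e^{e^y}$. By (A.2), it follows that $r_j\le1/(2\delta)$ for all $j\le k$. So with probability at least $1/2$, arm 1 is pulled in at most half of each window.

For every $k$, the regret under $P$ is thus at least $\epsilon kn/8\ge\sqrt{k\lambda T}/32$. Finally, $k\lambda\ge\mathcal C/8$. ∎

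### A.2 Part 2: a baseline on the boundary

> **Role.** This matches the leading term of the relay guard. **Proof idea.** A run must sample a costly action before it can trust the best one. Those samples are financed by runs that already trust it, so the fraction of such runs grows at most exponentially.

Let $\mathcal X=\{\{1,2\},\{3,4\},\{1,3\}\}$. The baseline plays $\{3,4\}$ with probability $\delta$ and $\{1,2\}$ otherwise. Arms 1 and 2 have loss $1/2$. Arms 3 and 4 have independent signs, with means $(\epsilon,-2\epsilon)$ under $P$ and $(-\epsilon,\epsilon)$ under $Q$. Set
$$n=\lceil2T/\log(1/\delta)\rceil\le T,\qquad\epsilon^2=\lambda/(224n)\le1/16 .$$
Let $N_t$ and $N'_t$ count the plays of $\{1,3\}$ and $\{3,4\}$. Protection gives
$$\mathbb E_QN_T\le4B/\epsilon,\qquad\mathbb E_PN'_t\le\mathbb E_PN_t+\delta t+4B/\epsilon .$$
The hypothesis on $T$ makes $\lambda$ at least a large multiple of $\log(1/\delta)$. Hence $4B/(\epsilon\delta n)\le\delta^2e^{-\lambda/8}$.

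Let $E$ be the event that $N_t\ge\delta n$ and $N'_t\le n$ for some $t\le T$. At the first such time there have been at most $2n$ informative rounds, each with second moment at most $e^{14\epsilon^2}$. By (A.1) and Markov's inequality, $P(E)\le\delta$.

Outside $E$, we have $N_t\le\delta n+\#\{s<t:N'_s\ge n\}$. Put $y_t=\mathbb E_PN_t+\delta t+\delta n$, so that $y_t\ge\mathbb E_PN'_t$. Markov's inequality gives
$$y_t\le4\delta T+\frac1n\sum_{s<t}y_s .$$
Thus $y_T\le4\delta Te^{T/n}\le4\sqrt\delta\,T\le T/2$. The regret to $\{1,3\}$ under $P$ is at least $\epsilon T/4\ge c\sqrt{T\lambda\log(1/\delta)}$. ∎

### A.3 Part 3: adaptive adversaries

> **Role.** This shows that Assumption 1 cannot be dropped. **Proof idea.** An adaptive adversary makes the rare arm slightly worse exactly when the run is likely to pull it.

For $\delta>1/20$, use part 1. Otherwise put $\epsilon^2=\lambda/(480\,\delta T)$. Call a round *eager* if, given the past actions and observations, arm 1 is pulled with probability at least $2\delta$. Under the adaptive law $Q$, the sign has mean $-\epsilon$ on eager rounds and is fair otherwise. Under $P$, the signs are i.i.d. with mean $\epsilon$.

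The baseline regret under $Q$ is at least $\epsilon/4$ times the expected number of eager pulls. That expectation is therefore at most $4B/\epsilon$.

Let $E$ be the event that the eager pulls reach $\delta T$ while the other pulls of arm 1 number at most $8\delta T$. Apply (A.1) with at most $10\delta T$ observations and $v=6\epsilon^2$:
$$P(E)^2\le e^{\lambda/8}\frac{4B}{\epsilon\delta T}\le200\,\delta^{-1/2}e^{-3\lambda/8}\le\frac1{16}.$$
Under $P$, the other pulls have mean at most $2\delta T$. They exceed $8\delta T$ with probability at most $1/4$. So with probability at least $1/2$, arm 1 is pulled at most $9\delta T\le T/2$ times. The regret under $P$ is at least $\epsilon T/8\ge c\sqrt{T\lambda/\delta}$. ∎
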